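# Exact Pretraining on Polynomially Many Designed Tasks Can Learn Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Decision-Pretrained Transformer (DPT) that exactly fits a finite pool of tasks can only reweight those tasks. Its known regret guarantee is vacuous outside the pool, and covering all Markov decision processes (MDPs) takes exponentially many tasks. We show that covering is unnecessary if the pool is designed for the number of episodes $K$ and is fit exactly.

For $S$ states in total, $A\ge3$ actions and horizon $H$, we construct $\mathrm{poly}(S,A,K)$ pretraining tasks. The resulting model, run greedily online, has regret $\widetilde O(H^{3/2}\sqrt{SAK}+H^2S^2A)$ on every MDP with binary rewards. If each action is given three names, $O(S^2A^2)$ tasks suffice, the leading term improves to the minimax rate $\widetilde O(H\sqrt{SAK})$, and inverse-polynomial output errors are tolerated. These pools use two reward values that do not occur at test time.

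Both greedy decoding and online interaction matter. Sampling, and hence posterior sampling, needs exponentially many tasks in MDPs. So does greedy offline deployment, even with complete noiseless data. For bandits with bounded rewards, sampling does work: $O(A\sqrt K)$ Gaussian tasks give regret $\widetilde O(\sqrt{AK})$ on every instance.

## 1 Introduction

Lee et al. [1] train a transformer to predict optimal actions from a query state and a dataset of interactions. They observe that it solves tasks absent from pretraining, sometimes after seeing only a small pool of tasks. Their theory identifies an exactly fit, history-conditioned DPT with posterior sampling. The resulting regret bound is $\widetilde O(\mathcal C H^{3/2}S\sqrt{AK})$, where $\mathcal C$ bounds the ratio of test to pretraining task probabilities. For a task outside a finite pool, $\mathcal C=\infty$.

This leaves open whether the objective can teach a general learning algorithm from a manageable number of tasks. An exact fit only computes which pretraining tasks best explain the data. With polynomially many tasks, a typical MDP is far from all of them, so one might expect generalization to require departing from the exact fit.

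We prove that it does not. Online, the model's actions enter its own context, and this feedback can carry out a computation that a single posterior update cannot. Our findings are as follows. All assume exact fit, and the positive ones use pools designed for a known $K$.

- **Polynomially many tasks suffice for all finite MDPs.** With at least three actions and binary test rewards, greedy online DPT has $\sqrt K$ regret on every task, with no factor $\mathcal C$ (Theorem 2).
- **Duplicate action names give the minimax leading term.** With three names per action, the pool size is independent of $K$, and the guarantee survives small output errors (Theorem 3).
- **Sampling and offline deployment need far more tasks.** In MDPs, both need exponentially many (Proposition 4 and Theorem 5). With duplicate names, the offline bound remains superpolynomial for models that tolerate inverse-polynomial errors.
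- **In bandits, posterior sampling itself generalizes from few tasks.** It suffices to pretrain on bandits whose arms are all tied, except for one that is slightly better (Theorem 1).

## 2 Related Work

**Theory of decision pretraining.** Lin, Bai and Mei [2] bound the error of supervised pretraining and construct transformers that approximate UCB-VI. Goo and Hong [3] prove that posterior sampling has minimax leading-order Bayesian regret for every well-specified prior. Our bounds hold for each test task, including tasks far from the support of the prior.

**Task diversity.** Raventós et al. [4] find that regression transformers trained on few tasks behave like the Bayes predictor of the pool and generalize poorly. Rimon et al. [5] give task-count bounds for meta-RL that are exponential in the dimension of the task distribution. Thompson sampling with a fixed finite set of particles can have linear regret [6]. Cannella et al. [7] give universal pretraining priors for empirical Bayes through posterior contraction. Our posteriors generally cannot contract to the truth.

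**Techniques.** The bandit pool uses an optimistic prior, as in [8]. Its arm scores resemble satisficing scores [9], and the harmonic sum in its analysis comes from cup games [10]. The MDP learner is a form of optimistic real-time dynamic programming [11, 12], analyzed with standard Bernstein and variance arguments [3, 13]. Storing a changing value in counters that only increase is in the spirit of write-once memories [14]. The offline bound uses sign-rank [15] and rational approximation [16].

## 3 In-Context Learning Model

**Basic decision models.** As in [1], the states are partitioned into layers $\mathcal S_1,\dots,\mathcal S_H$. Their total number is $S$, so $H\le S$. We add a terminal layer $\mathcal S_{H+1}=\{\dagger\}$. There are $A$ actions. At $x=(s,a)$, a reward in $[0,1]$ with mean $r(x)$ and a next state $s'\sim P_x$ are drawn independently. The initial distribution is arbitrary. We write $V^\star$ for the optimal value function and $\mathrm{Reg}_\tau(K)$ for the expected regret over $K$ episodes in task $\tau$.

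**Pretraining.** A *pool* consists of tasks $\tau_1,\dots,\tau_N$, weights $w_i>0$, and an optimal policy $\pi_i$ for each task. As in the finite-MDP setting of [1], query states are uniform, and contexts consist of uniformly drawn state-action pairs with their outcomes. Let $\mathcal L_i(D)$ be the likelihood of the rewards and transitions in $D$ under $\tau_i$, using densities for Gaussian rewards.

**Assumption 1 (Exact fit).** The pretrained model is the conditional distribution of the label:

$$M(a\mid s,D)=\frac{\sum_i w_i\mathcal L_i(D)\,\pi_i(a\mid s)}{\sum_i w_i\mathcal L_i(D)}.\tag{1}$$

This is the consistency assumption of [1], applied to the model used in its experiments.

**Testing.** Online, $D$ starts empty and receives the new transitions after each episode. Offline, $D$ is given. *Sampling* draws actions from $M(\cdot\mid s,D)$. A deterministic policy $\pi$ is *$\gamma$-greedy* if

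$$M(\pi(s)\mid s,D)\ge\max_aM(a\mid s,D)-\gamma\quad\text{for all }s.$$

It is *greedy* if this holds with $\gamma=0$. The argmax of any model within $\gamma/2$ of $M$ on the current context is $\gamma$-greedy.

## 4 Learning in Bandits

Let $L=\log(20AK^3)$, $\epsilon=L\sqrt{A/K}$ and $k_0=6L\sqrt{AK}$. Let $c$ range over the grid in $[-1,2]$ with spacing $1/\lceil\sqrt K\rceil$. For each level $c$ and arm $b$, include the bandit with

$$r\mid a\sim\mathcal N\big(c+\epsilon\mathbf 1\{a=b\},\,1\big),\qquad\text{weight }e^{-k_0(c-2)^2/2}.$$

This pool has at most $7A\sqrt K$ tasks.

**Theorem 1 (Bandits).** Under Assumption 1, online sampling from this model satisfies $\mathrm{Reg}_\tau(K)\le14L\sqrt{AK}$ on every $A$-armed bandit with rewards in $[0,1]$.

The algorithm is unmodified Thompson sampling, although no task in its prior has more than two distinct arm means. The posterior level $c$ acts as a target reward. The model plays an arm whose accumulated shortfall from that target is nearly smallest. We show that this keeps the target above $\mu^\star-\epsilon$, where $\mu^\star$ is the best mean.

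## 5 Learning in Markov Decision Processes

In this section test rewards are binary. Rewards in $[0,1]$ reduce to this case by recording a Bernoulli draw whose mean is the observed reward, as in [17]. Put $L=\log(3S^2AK)$.

### 5.1 Main Results

**Theorem 2 (Finite MDPs).** Fix a layered state space, $A\ge3$ and $K$. There is a pool of $O(S^2A^2K^7)$ MDPs on these states and actions with the following property. Under Assumption 1, greedy online deployment satisfies

$$\mathrm{Reg}_\tau(K)=O\Big((L+\sqrt H)\,H\sqrt{SAK}+L^2H^2S^2A\Big)$$

for every MDP $\tau$ with binary rewards, however ties are broken. Each pool task has rewards in $\{0,\frac13,\frac23,1\}$ and a unique optimal policy.

For the next result we use *tagged actions* $(a,j)$, with $j\in\{0,1,2\}$. The test environment executes $a$, and the context records $(a,j)$. Any MDP can be run this way.

**Theorem 3 (Tagged actions).** For every layered state space, $A$ and $K$, there is a pool of $O(S^2A^2)$ MDPs of the same kind on the $3A$ tagged actions, and a tolerance $\gamma\ge1/\mathrm{poly}(S,A,K)$, with the following property. Under Assumption 1, every $\gamma$-greedy online deployment satisfies

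$$\mathrm{Reg}_\tau(K)=O\big(LH\sqrt{SAK}+L^2H^2S^2A\big)$$

for every MDP $\tau$ with binary rewards.

With $S/H$ states per layer, the minimax lower bound is $\Omega(H\sqrt{SAK})$ for large $K$ [18]. The leading term of Theorem 3 matches it up to $L$.

The proofs have two parts. First, pools can realize signed exponential sums of the transition counts as action scores. Second, such scores suffice for online learning. Each state stores an optimistic value in its own action counts. Its predecessors read that value from the context, and the state lowers it once all its actions have failed a one-step Bellman test. Planning is thus spread over the interaction.

### 5.2 Lower Bounds

**Proposition 4 (Sampling).** Let $A\ge2$, with or without tags. For every pool with $N<e^{|\mathcal S_1|/8}$, there is an MDP with binary rewards on which online sampling from (1) has regret at least $K/4$ for all $K$. The same holds for posterior sampling from the pool.

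**Theorem 5 (Offline deployment).** For every $m\ge1$ and $A\ge2$, there is a family of deterministic MDPs with binary rewards, $H=2m+3$ and $S\le5H$, with the following property. Give the model a dataset containing every state-action pair the same fixed, positive number of times. Suppose (1) is defined on these datasets.

1. If every greedy policy has suboptimality below $1$ on every MDP in the family, then $N\ge2^{m/2}$.
2. With tagged actions and $\gamma\in(0,1)$, if the same holds for every $\gamma$-greedy policy, then $N\ge2^{m/(36(d+1))}$, where $d=\lceil\log_2(1/\gamma)\rceil$.

For large $m$ and polynomial $K$, the models of Theorems 2 and 3 therefore learn these MDPs from their own interactions, yet can fail when handed a complete description of them.

## 6 Discussion

Reweighting a small set of memorized tasks can be a general online learning algorithm. Whether it is depends on deployment. In MDPs, the equivalence with posterior sampling that supports the in-distribution theory also forces exponential task diversity. Greedy decoding avoids this by combining labels from different tasks at different states.

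**Limitations and future work.** Our results concern the optimum of the pretraining objective. Test contexts can be exponentially unlikely under the pool, so we make no claim about what gradient training learns from finite data. The MDP pools are engineered: they use the rewards $\frac13$ and $\frac23$ to set their optimal policies. Theorem 2 has no quantitative error tolerance. We leave open randomly drawn pools, pools with the same reward alphabet as the test tasks, and two actions without tags.

## A Additional Theory and Omitted Proofs

We use Ville's inequality throughout: a nonnegative supermartingale starting at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.

### A.1 Proof of Theorem 1

Assume $\epsilon\le1$, since otherwise the bound exceeds $K$. After $t$ rounds, let $n_b$ and $R_b$ be the count and total reward of arm $b$. Define

$$T=k_0+t,\qquad \bar c_t=\frac{2k_0+\sum_bR_b}{T},\qquad \psi_b=\frac{\epsilon n_b(T-n_b)}{2T},\qquad d_b=n_b\bar c_t-R_b+\psi_b.$$

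Then $T\le7K$, $\bar c_t\in[0,2]$, and each $\psi_b$ is nonnegative and nondecreasing in $t$.

**The played arm has nearly minimal $d_b$.** Completing the square shows that the posterior weight of $(c,b)$ is proportional to

$$e^{-\epsilon d_b}\exp\Big(-\tfrac T2\big(c-\bar c_t+\epsilon n_b/T\big)^2\Big).$$

The second factor is centered in $[-1,2]$, so its sum over the grid lies in $[1/e,\,7\sqrt K]$. By a union bound, with probability at least $1-1/K$, every played arm $a$ has $d_a\le\min_bd_b+L/\epsilon$ before it is played.

One round changes $\bar c_t$ by at most $2/(T+1)$, and hence each $d_b$ by at most $5$. So immediately after each play of an arm $a$,

$$d_a\le\min_bd_b+\beta,\qquad\beta:=5L/\epsilon.\tag{2}$$

Inequality (2) also holds for every arm at time $0$.

For an optimal arm $a^\star$, Hoeffding's lemma makes $\exp\big(4\epsilon[n_{a^\star}(\mu^\star-\epsilon/2)-R_{a^\star}]\big)$ a supermartingale. With probability at least $1-1/K$, at all times,

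$$n_{a^\star}(\mu^\star-\epsilon/2)-R_{a^\star}\le\beta.\tag{3}$$

**The level stays high.** Assume (2) and (3). Suppose $t_1\le K$ is the first time at which $c^\circ:=\bar c_{t_1}<\mu^\star-\epsilon$. For a set $J$ of arms and $t\le t_1$, put

$$Y_J(t)=\sum_{b\in J}d_b+\Big(k_0+\sum_{b\notin J}n_b\Big)(\bar c_t-c^\circ).$$

Since $\bar c_t\ge c^\circ$, we have $\sum_{b\in J}d_b\le Y_J$, and $Y_{J\cup\{a\}}\le Y_J+d_a$ for $a\notin J$. The identity $\sum_b(n_b\bar c_t-R_b)=k_0(2-\bar c_t)$ gives

$$Y_J(t)=k_0(2-c^\circ)-\sum_{b\notin J}(n_bc^\circ-R_b)+\sum_{b\in J}\psi_b.\tag{4}$$

Thus $Y_J$ does not decrease while only arms in $J$ are played.

Let $b_1=a^\star$. List the other arms as $b_2,\dots,b_A$ by their last playing times $t_2\ge\dots\ge t_A$ up to $t_1$, using $0$ for unplayed arms. Put $J_j=\{b_1,\dots,b_j\}$ and $y_j=Y_{J_j}(t_j)$. By (3), $y_1\le\beta$. By (2),

$$y_{j+1}\le Y_{J_j}(t_{j+1})+d_{b_{j+1}}(t_{j+1})\le\big(1+\tfrac1j\big)Y_{J_j}(t_{j+1})+\beta\le\big(1+\tfrac1j\big)y_j+\beta.$$

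Dividing by $j+1$ and summing gives $y_A\le A\beta(1+\log A)\le5L\sqrt{AK}<k_0$. But (4) gives $y_A\ge k_0$, a contradiction.

Hence $\bar c_K\ge\mu^\star-\epsilon$, and the total reward is at least $K(\mu^\star-\epsilon)-2k_0$. Including the failure events, the regret is at most $K\epsilon+2k_0+2\le14L\sqrt{AK}$. ∎

### A.2 Realizing Scores by a Pool

For a dataset with binary rewards, let $n(x,s')$ count transitions, let $n(x)=\sum_{s'}n(x,s')$, and let $R(x)$ be the total reward at $x$. A *small form* is a function

$$\ell(D)=\sum_x\Big(u_xR(x)+\sum_{s'}v_{x,s'}\,n(x,s')\Big),\qquad |u_x|,|v_{x,s'}|\le\theta:=\frac1{100H}.$$

**Lemma A.1.** Suppose there are $A'\ge2$ actions, and each score $F(s,a;D)$ is a sum of terms $c_ie^{\ell_i(D)}$ with $c_i$ real and $\ell_i$ small. Let $J\ge1$ be the total number of nonzero terms. Then there is a pool of at most $2A'J$ tasks, with rewards in $\{0,\frac13,\frac23,1\}$ and unique optimal policies, such that on datasets with binary rewards

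$$M(a\mid s,D)=\frac{F(s,a;D)+C(s,D)}{Z(D)},\qquad0<Z(D)\le A'\sum_i|c_i|e^{\ell_i(D)}.$$

Here $C$ does not depend on $a$.

*Proof.* Given a small form $\ell$ and a deterministic policy $\pi$, define a task $\tau(\ell,\pi)$ as follows. For $x=(s,a)$ in layer $h$, let $z_x$ be the average of $e^{v_{x,s'}}$ over $\mathcal S_{h+1}$, and set

$$P_x(s')=\frac{e^{v_{x,s'}}}{|\mathcal S_{h+1}|z_x},\qquad\Pr(r=0)=\frac{z_x}4,\qquad\Pr(r=1)=\frac{z_xe^{u_x}}4.$$

The remaining reward probability goes to $\frac23$ if $a=\pi(s)$, and to $\frac13$ otherwise. On datasets with binary rewards, the likelihood is $e^{\ell(D)}$ times a factor that depends on neither $\ell$ nor $\pi$.

The mean reward is within $\theta$ of $\frac7{12}$ if $a=\pi(s)$, and within $\theta$ of $\frac5{12}$ otherwise. Each $P_x$ is within $2\theta$ of uniform in total variation. So the optimal action value of $\pi(s)$ exceeds that of every other action by at least $\frac16-2\theta-4\theta H>0$. Hence $\pi$ is uniquely optimal.

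Consider a term $ce^\ell$ of $F(s,a)$. Draw a policy that takes action $b$ at $s$ and action $b'$ at every other state, with $b'$ uniform.

- If $c>0$, take $b=a$ and total weight $c$.
- If $c<0$, take $b$ uniform on the actions other than $a$, and total weight $(A'-1)|c|$.

The quantile coupling of $b$ and $b'$ has at most $2A'$ atoms. Split the total weight accordingly among the tasks $\tau(\ell,\pi)$. Up to a quantity independent of the action, these tasks add $ce^\ell$ to the numerator of (1) at $(s,a)$ and nothing elsewhere. Summing over terms proves the lemma. ∎

### A.3 Learning from One-Step Tests

Set

$$\eta=\frac LH\sqrt{\frac{SA}K},\qquad\lambda=\frac L\eta+1,\qquad f(z)=z+2\eta z^2.$$

We assume $\eta\le1/(64H)$. Otherwise $HK\le64LH\sqrt{SAK}$, and Theorems 2 and 3 hold for any single task from Lemma A.1.

Consider a learner with deterministic policies $\pi_k$ and functions $V_k$, both fixed before episode $k$. Suppose $V_1=H$ on nonterminal states, $V_k(\dagger)=0$, and $V_k$ is nonincreasing in $k$. Using the counts before episode $k$, define

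$$G_k(x,v)=\lambda+(1+2\eta)R_k(x)+\sum_{s'}n_k(x,s')\,f\big(V_k(s')-v\big).$$

A negative value is evidence that $x$ cannot earn $v$.

Call episode $k$ *regular* if $V_k\ge0$. A *certificate* for a visit to $x=(s,a)$ in episode $k$ is a pair $k'\le k$, $\sigma\in[0,1]$ such that

$$V_{k'}(s)=V_k(s),\qquad n_{k'}(x)\ge n_k(x)/2,\qquad G_{k'}\big(x,V_k(s)-\sigma\big)\ge-1.$$

Its cost is $\sigma+2P_x(V_{k'}-V_k)$. The *cost of the visit* is the minimum of $H$ and the costs of its certificates.

**Lemma A.2.** Suppose the following always hold.

1. If $V_{k+1}(s)=v<V_k(s)$ for a regular episode $k$, then each action $a$ has $G_{k'}((s,a),v)\le1$ for some $k'\le k$.
2. The visits in regular episodes have total cost at most $\Gamma$.

Then $\mathrm{Reg}_\tau(K)\le64LH\sqrt{SAK}+40L^2H^2S^2A+2\Gamma$.

*Proof.* **Concentration.** Fix a deterministic optimal policy $\pi^\star$. Let $\mathcal E_k$ be the event that the following hold at the start of each episode up to $k$. The sums run over past visits to $x=(s,a)$, and $\delta=r+V^\star(s')-V^\star(s)$.

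$$\sum(\delta+\eta\delta^2)>-L/\eta\quad\text{whenever }a=\pi^\star(s),\tag{5}$$

$$\sum\big(r+V^\star(s')-r(x)-P_xV^\star\big)\le\eta\,n(x)\big(1+\mathrm{Var}_{P_x}V^\star\big)+L/\eta,\tag{6}$$

$$n(x,s')\le\big(1+\tfrac1{4H}\big)n(x)P_x(s')+4HL.\tag{7}$$

For (5), $\delta$ has mean zero, and we apply $e^{-u-u^2}\le1-u$ for $|u|\le\frac12$ to $u=\eta\delta$. For (6) and (7), we use $e^u\le1+u+u^2$ for $u\le1$, with parameters $\eta$ and $1/(4H)$. Ville's inequality and a union bound over at most $3S^2A$ events give $\Pr(\mathcal E_k)\ge1-1/K$. We now work on $\mathcal E_k$.

**Optimism.** We show $V_k\ge V^\star$ by induction over episodes. Suppose optimism has held so far and $V(s)$ is lowered to $v<V^\star(s)$. The function $f$ is increasing on $[-H,\infty)$. For binary $r$,

$$(1+2\eta)r+f(z)\ge(r+z)+\eta(r+z)^2.$$

By (5), every episode $k'$ so far has $G_{k'}((s,\pi^\star(s)),v)>\lambda-L/\eta=1$. This contradicts condition 1. In particular, episode $k$ is regular.

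**One visit.** Let $e_k(x)=V_k(s)-r(x)-P_xV_k$, which is at most $H$. Consider a certificate with $n=n_{k'}(x)\ge1$. Write $V=V_{k'}$ and $P=P_x$, and let $\hat r,\hat P$ be the empirical quantities at episode $k'$. Dividing the certificate inequality by $n$ gives

$$e_{k'}(x)\le\sigma+2\eta+\frac{\lambda+1}n+\big[\hat r-r(x)+(\hat P-P)V^\star\big]+(\hat P-P)(V-V^\star)+2\eta\hat P\big(V-V(s)+\sigma\big)^2.$$

By (6) and (7), the last three terms are at most, respectively,

$$\eta+\eta\mathrm{Var}_PV^\star+\frac L{\eta n},\qquad\frac{P(V-V^\star)}{4H}+\frac{4H^2SL}n,\qquad4\eta+5\eta P\big(V-V(s)\big)^2+\frac{H^2SL}{n}.$$

Let $\Delta=P(V_{k'}-V_k)\ge0$. Replacing $V_{k'}$ by $V_k$ on both sides costs at most $(1+\frac1{4H}+10\eta H)\Delta\le2\Delta$. Put $B=3L/\eta+5H^2SL$. Every visit of cost $c$ then satisfies

$$e_k(x)_+\le c+7\eta+\eta\mathrm{Var}_{P}V^\star+5\eta P\big(V_k-V_k(s)\big)^2+\frac{P(V_k-V^\star)}{4H}+\frac{2B}{n_k(x)\vee1}.\tag{8}$$

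The remaining cases, $c=H$ and $n_k(x)=0$, follow from $e_k\le H\le B$.

**One episode.** Let $\mathbb E_k$ denote expectation over the trajectory of episode $k$, and let $U=\mathbb E_k\sum_he_k(x_h)_+$. Telescoping gives, for every $h$,

$$\mathbb E_k(V_k-V^\star)(s_h)\le\mathbb E_k(V_k-V^{\pi_k})(s_h)\le U.$$

By optimism, the regret of the episode is at most $U$.

For any $g$ with values in $[0,H]$ and $g(\dagger)=0$, expanding the square and telescoping gives

$$\mathbb E_k\sum_h\big(g(s_{h+1})-g(s_h)\big)^2\le2H\,\mathbb E_k\sum_h\big(g(s_h)-P_{x_h}g\big)_+.$$

For $g=V^\star$, the differences on the right are nonnegative and telescope. So the variance terms have expected sum at most $2H^2$. For $g=V_k$, the right side is at most $2H(U+H)$.

Sum (8) over the episode and use $10\eta H\le\frac14$. Moving the terms in $U$ to the left yields

$$U\le38\eta H^2+2\,\mathbb E_k\sum_h\Big(c_h+\frac{2B}{n_k(x_h)\vee1}\Big).$$

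**All episodes.** Each pair is visited at most once per episode, so

$$\sum_{k,h}\frac1{n_k(x_h)\vee1}\le SA(2+\log K)\le2LSA.$$

Failures of $\mathcal E_k$ contribute at most $H$ in total. The regret is at most $38\eta H^2K+8BLSA+2\Gamma+H$. Substituting $\eta$ and $B$ proves the lemma. ∎

### A.4 Proof of Theorem 2

Let $q=2H+\lceil\sqrt{HK/(SA)}\rceil$ and $\epsilon=2H/q\le1$.

**The register.** Let $j(s)\in\{0,\dots,q-1\}$ be the majority of the residues of $n(s,1),n(s,2),n(s,3)$ modulo $q$, or $0$ if there is no majority. Define

$$V(s)=H-\epsilon j(s),\qquad\varphi_a=\big(n(s,a)-j(s)\big)\bmod q,\qquad g_a=G\big((s,a),V(s)-\epsilon\big).$$

We call $\varphi_a$ the *phase* of $a$. Take $W>2\max|g_a|$, where the maximum is over all states, actions and datasets of at most $K$ episodes. The scores at $s$ are:

- If $\varphi_1\ne1$, then $F(s,a)=W\mathbf 1\{\varphi_a\ne0\}+g_a\mathbf 1\{a\ne1\}$.
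- If $\varphi_1=1$, then $F(s,1)=g_1$, $F(s,2)=0$, and $F(s,a)=-1$ for $a\ge3$.

**The pool.** Each $F(s,a)$ is a sum of at most $S+1$ functions. One depends only on $R(s,a)$, $n(s,a)$ and the three register counts of $s$. Each of the others depends only on one count $n((s,a),s')$ and the register counts of $s$ and $s'$. So each depends on at most seven statistics with values in $\{0,\dots,K\}$.

Let $t=1/(700KH)$. Vandermonde matrices with distinct nodes are invertible, so the functions $z\mapsto e^{t\langle i,z\rangle}$, for $i\in\{0,\dots,K\}^7$, span all functions on $\{0,\dots,K\}^7$. Their exponents are small forms. Lemma A.1 therefore gives a pool of $O(S^2A^2K^7)$ tasks whose greedy actions are exactly the maximizers of $F$.

**The dynamics.** Say that $s$ is *at rest* if all its phases are zero, as they are initially. From rest, successive visits to $s$ follow one of three patterns.

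1. An action $a\ge2$ with $g_a\ge0$ is chosen. It is then the only action with nonzero phase, so it is played $q$ times in all.
2. Action $1$ is chosen, which means $g_a\le0$ for all $a\ge2$. Call this visit a *probe*. At the next visit $\varphi_1=1$, and action $1$ is chosen again, so $g_1\ge0$. It is played $q-1$ times after the probe.
3. After a probe, action $2$ is chosen, so $g_1\le0$. The majority residue increases by one. Actions $1$ and $2$ now have phase zero. All others have phase $q-1$ and are then played once each.

Each pattern ends at rest. In the first two, only one count changes, so the register is constant. Call their visits other than the probe a *run*, and call the third pattern a *write*.

For Lemma A.2, let $V_k(s)$ be $H$ minus $\epsilon$ times the number of register increments at $s$. In regular episodes that number is at most $q/2$, so $V_k$ agrees with the decoded value. Condition 1 holds because the probe and the next visit have tested every action at level $V(s)-\epsilon$.

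**The cost.** In regular episodes each state has at most $q/2+1\le q$ writes. There are at most $S(q+1)+KH/q$ probes in total. Charge $H$ to every probe, every visit in a write, and the first $2q$ visits to each pair. These number at most $4SAq+KH/q$.

Every other visit lies in a run. It is certified with $\sigma=\epsilon$ by the first episode $k'$ of that run. For fixed $x$, the runs occupy disjoint time intervals and have at most $q$ visits each. Since $P_xV_k$ is nonincreasing within $[0,H]$, the terms $P_x(V_{k'}-V_k)$ sum to at most $qH$. We may therefore take

$$\Gamma=H\Big(4SAq+\frac{KH}q\Big)+KH\epsilon+2SAqH=O\big(H^{3/2}\sqrt{SAK}+H^2SA\big).$$

Lemma A.2 completes the proof. ∎

### A.5 Proof of Theorem 3

Let $\epsilon=\sqrt{S/K}$, which is at most $1$ by our assumption on $\eta$. Compute $G$ from counts summed over tags. Let $m_j(s)$ count the visits to $s$ with tag $j$, and set

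$$V(s)=H-\epsilon m_1(s)-m_2(s).$$

Define

$$F(s,(a,0))=W\,G\big((s,a),V(s)-\epsilon\big),\qquad F(s,(a,1))=G\big((s,a),V(s)-1\big),\qquad F(s,(a,2))=0.$$

Here $W=\mathrm{poly}(S,A,K)$ is at least $1+|F(s,(a,1))|$ for all $(s,a)$ and all datasets of at most $K$ episodes.

**Regret.** Suppose the chosen $(a,j)$ maximizes $F(s,\cdot)$ to within $1$.

- If $j=0$, comparison with tag $2$ gives a certificate with $k'=k$ and $\sigma=\epsilon$.
- If $j=1$, the same comparison gives a certificate with $\sigma=1$. Comparison with tag $0$ gives $G((s,b),V(s)-\epsilon)\le1$ for every $b$.
- If $j=2$, comparison with tag $1$ gives $G((s,b),V(s)-1)\le1$ for every $b$.

So condition 1 of Lemma A.2 holds. In regular episodes, each state uses tag $1$ at most $H/\epsilon+1$ times and tag $2$ at most $H+1$ times. We may take

$$\Gamma=KH\epsilon+S(H/\epsilon+1)+SH(H+1)=O\big(H\sqrt{SK}+H^2S\big),$$

which gives the claimed regret.

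**The pool.** Each score is a polynomial of degree at most three in the statistics $R(x)$, $n(x,s')$ and $m_j(\cdot)$. It has $O(S)$ monomials, with coefficients bounded by $\mathrm{poly}(S,A,K)$.

Replace each statistic $z\in[0,K]$ by $(e^{tz}-1)/t$. This changes it by at most $tK^2$ when $tK\le1$. Choose an inverse-polynomial $t\le1/(300KH)$ so small that each score changes by at most $\frac14$. Each monomial then expands into at most eight exponentials of small forms, with polynomially bounded coefficients and exponents in $[0,1]$.

Lemma A.1 gives a pool of $O(S^2A^2)$ tasks with $Z(D)\le Z_{\max}=\mathrm{poly}(S,A,K)$. For $\gamma=1/(2Z_{\max})$, a $\gamma$-greedy action maximizes the modified scores to within $\frac12$. It therefore maximizes $F$ to within $1$. ∎

### A.6 Proof of Proposition 4

Let the initial state be uniform on $\mathcal S_1$. Draw $b:\mathcal S_1\to\{1,2\}$ uniformly. Give reward $1$ for action $b(s)$ at $s\in\mathcal S_1$, and reward $0$ everywhere else. The optimal value is $1$.

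The value of each $\pi_i$ is an average of $|\mathcal S_1|$ independent variables in $[0,1]$ with means at most $\frac12$. By Hoeffding's inequality, it exceeds $\frac34$ with probability at most $e^{-|\mathcal S_1|/8}$. Hence some $b$ makes all $N$ values at most $\frac34$.

Under either form of sampling, the first action follows a mixture of the $\pi_i$ whose weights are fixed before the episode. Every episode therefore has regret at least $\frac14$. ∎

### A.7 Proof of Theorem 5

For $u,v\in\{0,1\}^m$, let $\mathrm{IP}(u,v)=\sum_iu_iv_i\bmod2$. We use Forster's theorem [15]: a real matrix that is positive where $\mathrm{IP}=1$ and negative where $\mathrm{IP}=0$ has rank at least $2^{m/2}$.

**The family.** At the start state, action $1$ earns $1$ and enters a track with no further reward. Actions $a\ge3$ enter that track and earn nothing. Action $2$ earns nothing and enters a second track at state $c=0$. On both tracks all actions have the same effect.

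On the second track, for $i=1,\dots,m$:

- state $c\in\{0,1\}$ in layer $2i$ moves to $(c,u_i)$;
- state $(c,b)$ in layer $2i+1$ moves to $c\oplus bv_i$.

In the last two layers the state $c$ is preserved and earns reward $c$. All other rewards are zero. Action $2$ thus returns $2\,\mathrm{IP}(u,v)$, and any wrong first action loses at least $1$.

Each tuple in the dataset depends on $u$ alone or on $v$ alone. So $w_i\mathcal L_i(D)=\alpha_i(u)\beta_i(v)$ for some functions $\alpha_i,\beta_i$. Let $Z=\sum_i\alpha_i\beta_i>0$.

**Part 1.** At the start state $s$, the matrix $Z\cdot\big(M(2\mid s,D)-M(1\mid s,D)\big)$ has rank at most $N$. Since every greedy choice is correct, it has the sign pattern of $\mathrm{IP}$. Hence $N\ge2^{m/2}$.

**Part 2.** At the start state, let $p_0,p_1,p_2$ be the probabilities of the three names of action $2$, and let $p'_0,p'_1,p'_2$ be those of action $1$. If $\mathrm{IP}=1$, some $i$ has $p_i-p'_j>\gamma$ for all $j$. If $\mathrm{IP}=0$, some $j$ has $p_i-p'_j<-\gamma$ for all $i$.

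Following the approach of [16], put

$$Q(z)=\prod_{l=0}^d(z+2^{-l})^2,\qquad\phi(z)=\frac{Q(z)}{Q(z)+Q(-z)}\in[0,1].$$

The denominator is always positive. For $z\in[\gamma,1]$, some $l$ has $2^{-l}\le z\le2^{1-l}$, so $Q(-z)\le Q(z)/9$. Hence $\phi(z)\ge0.9$ and $\phi(-z)\le0.1$. It follows that

$$\sum_{i=0}^2\prod_{j=0}^2\phi(p_i-p'_j)-\frac12$$

is at least $0.9^3-0.5>0$ when $\mathrm{IP}=1$, and at most $0.3-0.5<0$ otherwise.

Multiply by the nine denominators and by $Z^{18(d+1)}$. The signs are unchanged, and the result is a homogeneous polynomial of degree $18(d+1)$ in the $N$ products $\alpha_i(u)\beta_i(v)$. Each monomial has rank at most one. Forster's theorem gives $N^{18(d+1)}\ge2^{m/2}$. ∎
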